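# When Is the Sobolev Discrepancy Equivalent to the Wasserstein 2 Distance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobolev discrepancy is the weighted negative Sobolev norm that linearizes the Wasserstein distance $W_2$. It always controls $W_2$, but the usual proofs of the reverse bound need convexity or curvature. We determine exactly when the reverse bound holds. For an arbitrary probability measure $\mu$ on $\mathbb R^d$, the two quantities are equivalent on bounded densities if and only if every critic with unit mean square gradient equals a $\lambda$-Lipschitz function outside a set of probability $O(\lambda^{-2})$. This in turn is equivalent to Hajłasz's pointwise inequality. We assume no density, no doubling property and no Poincaré inequality. The equivalence forces $\mu$ to be a sum of rectifiable measures, and among domains with measure density it singles out the Sobolev extension domains. The main tool is a multiscale affine approximation theorem for critics.

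## 1 Sobolev Discrepancy for an Arbitrary Reference Measure

Let $\mathcal X\subset\mathbb R^d$ be open, possibly all of $\mathbb R^d$. Let $\mu$ be a Borel probability measure with $\mu(\mathcal X)=1$. It may be singular, and its support may be unbounded. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and put
$$\mathcal E(f;E)=\int_E|\nabla f|^2d\mu,\qquad \mathcal E(f)=\mathcal E(f;\mathcal X),\qquad \operatorname{osc}(f;E)=\inf_{c\in\mathbb R}\int_E(f-c)^2d\mu .$$
A *critic* is a bounded $f\in C^1(\mathcal X)$ with $\mathcal E(f)<\infty$.

**Definition 1 (Sobolev Discrepancy [1, 2]).** For probability measures $\nu_p,\nu_q$ on $\mathcal X$,
$$\mathcal S(\nu_p,\nu_q)=\|\nu_p-\nu_q\|_{\dot H^{-1}(\nu_q)}=\sup\Big\{\int f\,d(\nu_p-\nu_q):\ f\in C^1(\mathcal X)\text{ bounded},\ \int|\nabla f|^2d\nu_q\le1\Big\}.$$

As in [1, Definition 2] and [3], no boundary condition is imposed on $f$. This is the version for which Peyre [3, Theorem 1] proved that, for all measures,
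$$W_2(\nu_p,\nu_q)\le 2\,\mathcal S(\nu_p,\nu_q).\tag{1}$$

The reverse bound is what allows one to use $\mathcal S$ in place of $W_2$. Peyre raises the question of such two-sided comparisons in [3, (7)]. Mroueh [1, Proposition 2] gives $\sqrt{a/b}\,\mathcal S\le W_2$ for Lebesgue densities between $a$ and $b$, following Santambrogio [4, Section 5.5.2]. Earlier bounds are due to Loeper [5] on $\mathbb R^d$ and to Peyre [3, Theorem 5] under nonnegative Ricci curvature.

All these proofs bound the density along the displacement interpolation. On a nonconvex domain, or for data on a curved submanifold, that interpolation leaves the support, where the gradient constraint says nothing. We ask for which $\mu$ the reverse bound holds nevertheless.

## 2 Equivalence with the Wasserstein 2 Distance

**Theorem 1 (Characterization).** *The following statements, each for some finite constant $K$, are equivalent.*

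*(a) **Transport.** $\mathcal S(\nu,\mu)\le K\,W_2(\nu,\mu)$ for every probability measure $\nu\le2\mu$.*

*(b) **Lipschitz critics.** For every critic $f$ and every $\lambda>0$ there is a $\lambda$-Lipschitz function $u$ with $\mu(f\ne u)\le K^2\mathcal E(f)/\lambda^2$.*

*(c) **Pointwise inequality.** For every critic $f$ there is a Borel $g:\mathcal X\to[0,\infty]$ with $\|g\|^2\le K^2\mathcal E(f)$ and*
$$|f(x)-f(y)|\le|x-y|\,\big(g(x)+g(y)\big)\qquad\text{for all }x\ne y\text{ in }\mathcal X .$$

*(d) **Averaged Poincaré inequality.** For every critic $f$ and every $r>0$,*
$$\int_{\mathbb R^d}\operatorname{osc}(f;B(z,r))\,dz\le K^2r^{d+2}\,\mathcal E(f).$$

*The constant in each statement is bounded in terms of $d$ and the constant in any other.*

*Suppose (c) holds with constant $K$. Then for all probability measures $\nu_p=p\mu$ and $\nu_q=q\mu$, and every coupling $\pi$ of them,*
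$$\|\nu_p-\nu_q\|^2_{\dot H^{-1}(\mu)}\le2K^2\int|x-y|^2\big(p(x)+q(y)\big)\,d\pi .\tag{2}$$
*In particular, if $0<a\le q\le b$ and $p\le b$, then*
$$\frac1{2K}\sqrt{\frac ab}\;\mathcal S(\nu_p,\nu_q)\le W_2(\nu_p,\nu_q)\le2\,\mathcal S(\nu_p,\nu_q).\tag{3}$$

A Sobolev GAN constrains the gradient of its critic in mean square, whereas a Wasserstein GAN constrains the Lipschitz constant. Theorem 1 says that $\mathcal S$ is equivalent to $W_2$ exactly when the first constraint enforces the second with high probability. It also shows that a comparison for densities bounded by $2$ implies the comparison (2) for unbounded densities.

Inequality (c) was introduced by Hajłasz [6]. It is known on complete doubling spaces with a Poincaré inequality, by Keith and Zhong [7], and on Gaussian and RCD spaces, by Ambrosio, Bruè and Trevisan [8]. The closest converse we know is due to Mishra and Mohanta [9]. For Lebesgue measure on a bounded domain with measure density, they characterize the extension property by a Bourgain–Brezis–Mironescu inequality, which is a relative of (d).

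The new part of Theorem 1 is that each of (a), (b) and (d) implies (c) for every measure. The implications starting from (c) are elementary. Our constants depend on $d$, and we treat only the exponent $2$.

## 3 Affine Approximation of Critics

Write $\Delta f(x,y)=f(x)-f(y)$. Each of (a), (b) and (d) easily gives the following weak estimate, which involves one length scale at a time.

**Condition (W).** There is $K_0$ with the following property. If $\pi$ is a measure on $\mathcal X\times\mathcal X$ with both marginals at most $\mu$, concentrated on $\{|x-y|\le r\}$, then
$$\pi(|\Delta f|>t)\le K_0^2\,r^2\,\mathcal E(f)/t^2\qquad\text{for every critic }f\text{ and every }t>0 .$$

The difficulty is that (c) asks for one function $g$ that serves all scales. Adding up the estimates for separate scales gives a divergent sum. We overcome this by showing that critics are close to affine functions, with errors that are summable over scales.

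We use the random dyadic lattice of Nazarov, Treil and Volberg [10]. Let $(\omega_i)_{i\in\mathbb Z}$ be independent and uniform on $\{0,1\}^d$. Let $\mathcal D_k$ consist of the cubes
$$\sum_{i>k}2^{-i}\omega_i+2^{-k}\big(z+[0,1)^d\big),\qquad z\in\mathbb Z^d .$$
These partitions are nested. Cubes of $\mu$-measure zero are omitted from sums and suprema.

**Theorem 2 (Affine Approximation).** *Assume (W). For every critic $f$ there are vectors $\xi_Q\in\mathbb R^d$, depending only on $f$, $\mu$ and the cube $Q$, such that*
$$\mathbb E\bigg[\int\sup_{Q\ni x}|\xi_Q|^2\,d\mu(x)+\sum_{k\in\mathbb Z}4^k\sum_{Q\in\mathcal D_k}\operatorname{osc}\big(f-\xi_Q\cdot x;\,Q\big)\bigg]\le C(d,K_0)\,\mathcal E(f).$$

For Lebesgue measure, estimates of this kind go back to Dorronsoro [11]. Hyde [12] studies versions on doubling spaces with a Poincaré inequality.

For a general measure, the average of $\nabla f$ over $Q$ is not the right slope. The gradient can be large on a set of small mass, or it can point away from the support. We instead compute an effective Gram matrix and an effective mean gradient on $Q$, after relaxing the Dirichlet energy inside $Q$. Such subadditive quantities come from quantitative homogenization [13]. The slope $\xi_Q$ solves the resulting linear system with a spectral cutoff, much as the kernel witness function of [1] solves a regularized system for the derivative Gramian.

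## 4 Consequences for Data, Domains and Finite Dimensional Kernels

The equivalence of $\mathcal S$ and $W_2$ forces a form of the manifold hypothesis.

**Corollary 1 (Rectifiability).** *If (a) holds, then $\mu=\mu_0+\dots+\mu_d$, where each $\mu_m$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^m$ and is carried by countably many Lipschitz graphs over $m$-planes.*

For example, (a) fails for the middle-thirds Cantor measure. For Ahlfors regular sets with a Poincaré inequality, Azzam [14] proved the stronger conclusion of uniform rectifiability.

We next return to densities on a domain, the setting of [1].

**Corollary 2 (Domains).** *Let $\mathcal X$ be bounded and connected, with $|\mathcal X\cap B(x,r)|\ge cr^d$ for all $x\in\mathcal X$ and $r\le1$. Let $\mu$ be normalized Lebesgue measure on $\mathcal X$. Then (a) holds if and only if $\mathcal X$ is a $W^{1,2}$-extension domain.*

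Thus (3) holds on every bounded connected Lipschitz domain, and it fails on a slit disc.

Finally, one feature map works for all admissible measures. Let $(\varphi_P)_{P\in\mathcal D_j}$ be a smooth partition of unity for a fixed lattice, with $\varphi_P$ supported in the concentric cube $2P$ and $|\nabla^i\varphi_P|\le C2^{ij}$ for $i=1,2$. For bounded $\mathcal X$, let $\mathcal F_j$ be the span of the restrictions of these functions to $\mathcal X$. Its dimension is $O(2^{jd})$ for $j\ge0$. The Kernel Sobolev Discrepancy $\mathcal S_{\mathcal F_j}$ is defined by restricting the supremum in Definition 1 to $\mathcal F_j$.

**Corollary 3 (Finite Dimensional Kernels).** *If $\mathcal X$ is bounded and (a) holds, then for every probability measure $\nu\le2\mu$,*
$$K^{-1}\mathcal S_{\mathcal F_j}(\nu,\mu)\le W_2(\nu,\mu)\le C(d,K)\big(\mathcal S_{\mathcal F_j}(\nu,\mu)+2^{-j}\big).$$

## A Proofs: Reduction to a Single Scale

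**Lemma 1.** *Each of (a), (b) and (d) implies (W). Statement (c) implies (a), (b), (d), (2) and (3).*

*Proof.* Let $\pi,r,t,f$ be as in (W).

*(a) ⇒ (W).* Let $\pi'$ be the restriction of $\pi$ to $\{\Delta f>t\}$, with mass $m$ and marginals $\pi'_1,\pi'_2$. Then $\nu=\mu+\pi'_1-\pi'_2$ is a probability measure, and $\nu\le2\mu$. Moving mass along $\pi'$ and leaving $\mu-\pi'_2$ in place gives $W_2^2(\nu,\mu)\le r^2m$. Hence
$$tm\le\int f\,d(\nu-\mu)\le Kr\sqrt{m\,\mathcal E(f)} .$$
Apply the same argument to $-f$.

*(b) ⇒ (W).* With $\lambda=t/r$ we have $\pi(|\Delta f|>t)\le2\mu(f\ne u)$.

*(d) ⇒ (W).* If $|x-y|\le r$ and $z\in B(x,r)$, then $x,y\in B(z,2r)$. Therefore
$$\int|\Delta f|^2d\pi\le\frac4{|B(0,r)|}\int\operatorname{osc}(f;B(z,2r))\,dz ,$$
and Chebyshev's inequality applies.

Now assume (c). The function $f$ is $\lambda$-Lipschitz on $\{g\le\lambda/2\}$, so McShane's extension gives (b). For a ball $B$ of radius $r$ we have $\operatorname{osc}(f;B)\le8r^2\int_Bg^2d\mu$, which gives (d). For a coupling $\pi$ of $p\mu$ and $q\mu$, Cauchy–Schwarz gives
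$$\int|x-y|\,g(x)\,d\pi\le\|g\|\Big(\int|x-y|^2p(x)\,d\pi\Big)^{1/2},$$
and similarly for $g(y)$. This proves (2). Statement (a) follows from (2). So does (3), using (1) and the bound $\|\cdot\|_{\dot H^{-1}(\nu_q)}\le a^{-1/2}\|\cdot\|_{\dot H^{-1}(\mu)}$. ∎

It remains to prove that (W) implies (c). **We assume (W) in Appendices B to D.** Constants $C$ depend only on $d$ and $K_0$, and subscripts indicate further dependence. Integrals are taken against $\mu$ unless another measure is shown. In local statements we also allow the sum of a critic and an affine function, since it agrees with a critic on any bounded set.

## B Proofs: Decay of Oscillations

Fix a lattice. For odd $s$, the concentric cube $sP$ is a union of $s^d$ cubes of the same generation as $P$. Define
$$\pi_j=\sum_{P\in\mathcal D_j}\frac{\mu|_{3P}\otimes\mu|_{3P}}{\mu(3P)},$$
omitting terms with $\mu(3P)=0$. Both marginals of $\pi_j$ equal $3^d\mu$, and $\pi_j$ is concentrated on $\{|x-y|_\infty<3\cdot2^{-j}\}$. So (W) applies to every restriction of $3^{-d}\pi_j$. Put
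$$O_j(v;E)=4^j\int_{\{x\in E\}}|\Delta v|^2\,d\pi_j=\int_Eh_j^2,\qquad h_j(x)^2=4^j\sum_{P:\,x\in3P}\frac1{\mu(3P)}\int_{3P}|v(x)-v(y)|^2d\mu(y).$$

Let $c_P$ be the mean of $v$ on $3P$, with $c_P=0$ if $\mu(3P)=0$. Define the smoothing $A_jv=\sum_{P\in\mathcal D_j}c_P\varphi_P$. If $x\in Q\in\mathcal D_j$, then near $Q$ we have
$$A_jv-v(x)=\sum_{P:\,x\in3P}(c_P-v(x))\varphi_P .$$
Hence, for $\mu$-a.e. $x$,
$$2^j|v-A_jv|(x)+\sup_Q\big(|\nabla A_jv|+2^{-j}|\nabla^2A_jv|\big)\le C2^j\!\!\sum_{P:\,x\in3P}\!\!|v(x)-c_P|\le Ch_j(x).\tag{4}$$

Condition (W) need not give a Poincaré inequality on each cube. The next lemma shows that it gives one up to an arbitrarily small multiple of the oscillation at a coarser scale.

**Lemma 2 (Decay).** *For every $\theta\in(0,1]$ there are $N_\theta$ and $C_\theta$ such that, for all $N\ge N_\theta$, all $P\in\mathcal D_k$ and all critics $v$,*
$$O_{k+N}(v;P)\le\theta\,4^k\operatorname{osc}(v;7P)+C_\theta N\,\mathcal E(v;7P).$$

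*Proof.* Condition (W) is invariant under dilation, so we take $k=0$. In Steps 1 and 2 we assume $0\le v\le1$ and write
$$m=\mu(7P\cap\{v>0\}),\qquad e=\mathcal E(v;7P).$$

**Step 1. Small increments.** For $j\ge2$, let $\pi'_j$ be the restriction of $\pi_j$ to $\{x\in3P\}$. It is concentrated on $5P\times5P$. Let $\chi$ be a smooth cutoff equal to $1$ on $5P$ and supported in the interior of $7P$.

Fix $t\in(0,1]$. Consider the intervals $I=[it/2,(i+1)t/2]$, with $i$ an integer, that are contained in $[0,1]$. There are at most $2/t$ of them. Let $\psi_I\in C^1(\mathbb R)$ increase from $0$ to $1$ on $I$ and be constant on either side of $I$, with $|\psi_I'|\le C/t$. Then
$$\sum_I\mathcal E\big(\chi\,\psi_I(v)\big)\le C(m/t+e/t^2).$$
If $x,y\in5P$ and $|\Delta v|>t$, then $|\Delta(\chi\psi_I(v))|=1$ for some $I$. So (W) gives
$$\pi_j'(|\Delta v|>t)\le C4^{-j}(m/t+e/t^2).$$
We also have $\pi'_j(\Delta v\ne0)\le Cm$. Integrate in $t$, using this second bound for $t<4^{-j}$. For $0<s\le1$ we obtain
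$$4^j\!\int\min(|\Delta v|,s)^2d\pi_j'\le C\big((s+4^{-j})m+je\big),\qquad\int|\Delta v|\,d\pi'_j\le C\big(j4^{-j}m+e\big).\tag{5}$$

**Step 2. Large increments.** We average smoothings at well separated scales, in the spirit of the averaged truncations of [7]. We have $|\nabla A_jv|\le C2^j$ everywhere. By (4) and (5),
$$\int_{3P}\big(|\nabla A_jv|^2+4^j|v-A_jv|^2\big)\le C(m+je),\qquad\int_{3P}|\nabla A_jv|\le C\big(j2^{-j}m+2^je\big).$$
Let $j_i=4^i$ and $w=\frac1n\sum_{i=1}^nA_{j_i}v$. For $i<i'\le n$,
$$\int_{3P}|\nabla A_{j_i}v|\,|\nabla A_{j_{i'}}v|\le Cj_{i'}2^{-3j_{i'}/4}\,m+C_ne .$$
The coefficients of $m$ are summable over all pairs $i<i'$. Hence
$$\int_{3P}\big(|\nabla w|^2+|v-w|^2\big)\le Cm/n+C_ne .$$

The Lipschitz constant of $w$ is at most $C_n$. So if $N$ is large in terms of $n$ and $s$, then $|\Delta w|\le s/2$ holds $\pi_N$-a.e. Let $\chi'$ be a cutoff supported in the interior of $3P$ and equal to $1$ within sup-distance $3/4$ of $P$. Applying (W) to $\chi'(v-w)$ gives
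$$4^N\pi_N\big(x\in P,\ |\Delta v|>s\big)\le Cs^{-2}(m/n+C_ne).$$
Together with (5) and $|\Delta v|\le1$, this yields
$$O_N(v;P)\le C\big(s+4^{-N}+s^{-2}n^{-1}\big)m+C_{n,s}Ne .$$
Choose $s$, then $n$, then $N_\theta$. We obtain
$$O_N(v;P)\le\theta m+C_\theta Ne\qquad(N\ge N_\theta).\tag{6}$$

**Step 3. General $v$.** We use Maz'ya's truncation argument. Subtract from $v$ its mean on $7P$. Choose a continuous $\rho\ge0$, supported in $[\frac12,2]$, with $\sum_{n\in\mathbb Z}\rho(2^{-n}t)=1$ for $t>0$. Put $\psi_n(t)=\int_0^t\rho(2^{-n}u)\,du$, so that $0\le\psi_n\le2^{n+1}$. For all real $\alpha,\beta$,
$$|\alpha-\beta|^2\le C\sum_{n,\pm}|\psi_n(\pm\alpha)-\psi_n(\pm\beta)|^2 .$$
Indeed, by symmetry we may assume $\beta\ge|\alpha|$. The interval $[\max(\alpha,\beta/2),\beta]$ has length at least $|\alpha-\beta|/4$, and at most three of the derivatives $\psi_n'$ are nonzero on it.

Apply (6) to each function $2^{-n-1}\psi_n(\pm v)$, multiply by $4^{n+1}$, and sum. We have
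$$\sum_{n,\pm}4^{n+1}\mu\big(7P\cap\{\pm v>2^{n-1}\}\big)\le C\int_{7P}v^2,\qquad\sum_{n,\pm}|\nabla\psi_n(\pm v)|^2\le|\nabla v|^2 .$$
This proves the lemma with $C\theta$ in place of $\theta$, which suffices. ∎

## C Proofs: Effective Slopes

For $Q\in\mathcal D_k$, a *test function* is a critic that vanishes outside a compact subset of the interior of $Q$. For a vector field $G\in L^2(\mu;\mathbb R^d)$, define
$$J_Q(G)=\inf_{\phi\text{ test}}\int_Q\big(|G-\nabla\phi|^2+4^k\phi^2\big).$$
This is the squared distance from $(G,0)$ to a linear subspace of a Hilbert space. So it is a nonnegative quadratic form, and $J_Q(G)\le\int_Q|G|^2$. We write $J_Q(G,G')$ for its bilinear form. The difference $J_Q(G)-\int_Q|G|^2$ is upper semicontinuous in the position of $Q$, so all quantities below are measurable in $\omega$.

A sum of test functions for the children of $Q$ is a test function for $Q$. Therefore
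$$L_Q=\sum_{Q'\text{ child of }Q}J_{Q'}-J_Q$$
is also a nonnegative quadratic form, and $L_Q(G)\le\int_Q|G|^2$. Telescoping gives, for every cube $R$,
$$\sum_{Q\subset R}L_Q(G)\le\int_R|G|^2 .\tag{7}$$

Identify vectors with constant fields. Define a symmetric matrix $M_Q$ and a vector $\sigma_Q$ by
$$\mu(Q)\,\eta\cdot M_Q\eta'=J_Q(\eta,\eta'),\qquad\mu(Q)\,\sigma_Q\cdot\eta=J_Q(G,\eta)\qquad(\eta,\eta'\in\mathbb R^d).$$
Then $0\le M_Q\le I$ and $\mu(Q)|\sigma_Q|^2\le\int_Q|G|^2$. For a cutoff $\varepsilon\in(0,1)$, to be fixed later, set
$$\xi_Q=\max(M_Q,\varepsilon)^{-1}\sigma_Q ,$$
where the maximum is applied to the eigenvalues. Let $M_k,\sigma_k,\xi_k$ be the corresponding step functions on $\mathcal D_k$.

**Lemma 3 (Slopes).** *For every lattice,*
$$\Big\|\sup_k|\xi_k|\Big\|^2+\sum_k\|\xi_{k+1}-\xi_k\|^2+\sum_QL_Q(\xi_Q)\le C_\varepsilon\|G\|^2 .\tag{8}$$
*Moreover, for every cube $Q$,*
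$$\mu(Q)\,|\sigma_Q-M_Q\xi_Q|^2\le\varepsilon\,J_Q(G-\xi_Q).\tag{9}$$

*Proof.* It suffices to prove (8) for the subcubes of a cube $R\in\mathcal D_{k_0}$, with $\int_R|G|^2$ on the right. We then sum over $R$ and let $k_0\to-\infty$. In Steps 1 and 2, all cubes lie in $R$ and all norms are taken on $R$.

We use the dyadic Carleson embedding. If $\alpha_Q\ge0$ and $\sum_{Q\subset R'}\alpha_Q\le\Lambda\mu(R')$ for all cubes $R'$, then every family $(u_Q)$ satisfies
$$\sum_Q\alpha_Q|u_Q|^2\le\Lambda\int\sup_{Q\ni x}|u_Q|^2 .\tag{10}$$
This holds for any measure: consider the maximal cubes with $|u_Q|^2>t$ and integrate in $t$. By (7), the numbers $\alpha_Q=\sum_{i=1}^dL_Q(e_i)$ satisfy the hypothesis with $\Lambda=d$. Also $L_Q(\eta)\le\alpha_Q|\eta|^2$.

**Step 1. The vectors $\sigma_k$.** Let $b_k=E_k\sigma_{k+1}-\sigma_k$, where $E_k$ denotes averaging over the cubes of $\mathcal D_k$. Its value $b_Q$ on $Q$ satisfies $\mu(Q)\,b_Q\cdot\eta=L_Q(G,\eta)$. Hence
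$$\mu(Q)|b_Q|\le\alpha_Q^{1/2}L_Q(G)^{1/2}.$$
Put $B=\sum_{k\ge k_0}|b_k|$. Let $u\ge0$ be in $L^2$, with averages $u_Q$. By (7), (10) and Doob's inequality,
$$\int uB=\sum_Qu_Q\,\mu(Q)|b_Q|\le\Big(\sum_Q\alpha_Qu_Q^2\Big)^{1/2}\Big(\sum_QL_Q(G)\Big)^{1/2}\le2\sqrt d\,\|u\|\,\|G\| .$$
Thus $\|B\|\le2\sqrt d\,\|G\|$. The sequence $\sigma_k-\sum_{k_0\le i<k}b_i$ is therefore a martingale with $L^2$ norm at most $C\|G\|$. Doob's inequality, the orthogonality of martingale differences and $\sum|b_k|^2\le B^2$ give
$$\int_R\sup_{k\ge k_0}|\sigma_k|^2+\sum_{k\ge k_0}\int_R|\sigma_{k+1}-\sigma_k|^2\le C\int_R|G|^2 .\tag{11}$$

**Step 2. The vectors $\xi_k$.** Estimate (11) holds for every field and every cube. For $G=e_i$, the vector $\sigma_Q$ is a column of $M_Q$. So the numbers $\int_Q|M_{k+1}-M_k|^2$, for $Q\in\mathcal D_k$, satisfy the Carleson hypothesis with $\Lambda=C$.

The map $M\mapsto\max(M,\varepsilon)^{-1}$ on symmetric matrices is $\varepsilon^{-2}$-Lipschitz in the Hilbert–Schmidt norm. Hence
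$$|\xi_k|\le\varepsilon^{-1}|\sigma_k|,\qquad|\xi_{k+1}-\xi_k|\le\varepsilon^{-1}|\sigma_{k+1}-\sigma_k|+\varepsilon^{-2}|M_{k+1}-M_k|\,|\sigma_k| .$$
Now (8) follows from (10), (11) and $L_Q(\xi_Q)\le\alpha_Q|\xi_Q|^2$.

**Step 3. The residual.** The vector $\rho=\sigma_Q-M_Q\xi_Q$ lies in the span of the eigenvectors of $M_Q$ with eigenvalue below $\varepsilon$. So $J_Q(\rho)\le\varepsilon\mu(Q)|\rho|^2$, and
$$\mu(Q)|\rho|^2=J_Q(G-\xi_Q,\rho)\le J_Q(G-\xi_Q)^{1/2}\big(\varepsilon\mu(Q)|\rho|^2\big)^{1/2}.$$
This is (9). ∎

## D Proofs: Affine Approximation and the Characterization

*Proof of Theorem 2.* Take $G=\nabla f$. For $R\in\mathcal D_k$, put
$$f_R=f-\xi_R\cdot x,\qquad X_R=4^k\operatorname{osc}(f_R;R),\qquad Y_R=J_R(\nabla f_R).$$
These depend on the cube $R$, but not on the rest of the lattice. Let $\bar X_k=\mathbb E\sum_{R\in\mathcal D_k}X_R$, and define $\bar Y_k$ in the same way. Then
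$$\bar X_k\le2\cdot4^k\|f\|_\infty^2+C_\varepsilon\mathcal E(f),\qquad\bar Y_k\le C_\varepsilon\mathcal E(f).\tag{12}$$
In view of (8), we must bound $\sum_k\bar X_k$. We bound $\bar X$ by $\bar Y$, and then $\bar Y$ by a small multiple of $\bar X$.

**Step 1. Preliminary estimates.** Let $l\ge4$, $N\ge N_\theta$ and $n\ge l+N$ be integers, and put $j=k+l+N$. Below, $Q$ ranges over the cubes of $\mathcal D_{k+n}$ contained in $R$. Define
$$T_R=\sum_QJ_Q(\nabla f_R),\qquad Z_R=(T_R-Y_R)+\sum_{i=1}^n\int_R|\xi_{k+i}-\xi_k|^2 .$$

The difference $T_R-Y_R$ is the sum of $L_P(G-\xi_R)$ over the cubes $P\subset R$ of generations $k,\dots,k+n-1$. For each such cube,
$$L_P(G-\xi_R)\le3\Big(L_P(G)+L_P(\xi_P)+\mu(P)|\xi_P-\xi_R|^2\Big).$$
Write $\bar Z_k=\mathbb E\sum_{R\in\mathcal D_k}Z_R$. By (7) and (8),
$$T_R\le Y_R+Z_R,\qquad\sum_{k\in\mathbb Z}\bar Z_k\le C_{n,\varepsilon}\,\mathcal E(f).\tag{13}$$

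For $s=7,9$, let $R_s$ be the union of the cubes $P\in\mathcal D_{k+l}$ with $sP\subset R$. Conditionally on $\mathcal D_{k+n}$, the position of a cube of $\mathcal D_{k+n}$ within its ancestor $R\in\mathcal D_k$ is uniform. Consequently,
$$\mathbb E\sum_{R\in\mathcal D_k}\sum_{Q\subset R\setminus R_9}X_Q\le C2^{-l}\bar X_{k+n},\qquad\mathbb E\sum_{R\in\mathcal D_k}\sum_{Q\subset R\setminus R_9}Y_Q\le C2^{-l}\bar Y_{k+n}.\tag{14}$$

We also claim that
$$O_j(f_R;R_7)\le C\theta4^lX_R+C_\theta N\,T_R .\tag{15}$$
Given $\tau>0$, choose nearly optimal test functions for the forms $J_Q(\nabla f_R)$ and let $\phi$ be their sum. With $u=f_R-\phi$, we can arrange that
$$\mathcal E(u;R)+4^{k+n}\int_R\phi^2\le T_R+\tau .$$
Apply Lemma 2 to $u$ on each cube $P\in\mathcal D_{k+l}$ contained in $R_7$. The cubes $7P$ lie in $R$ and have overlap at most $7^d$, so
$$O_j(u;R_7)\le C\theta4^{k+l}\operatorname{osc}(u;R)+C_\theta N\,\mathcal E(u;R).$$
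Moreover,
$$\operatorname{osc}(u;R)\le2\operatorname{osc}(f_R;R)+2\int_R\phi^2,\qquad O_j(\phi;R_7)\le C4^j\int_R\phi^2 .$$
Since $j\le k+n$, letting $\tau\to0$ proves (15).

**Step 2. Bounding $\bar X$ by $\bar Y$.** Take $n=l+N$, so that $Q\in\mathcal D_j$. Since $4^j\operatorname{osc}(v;Q)\le O_j(v;Q)$ for every $v$,
$$X_Q\le2\,O_j(f_R;Q)+C\mu(Q)|\xi_Q-\xi_R|^2 .$$
Use this together with (15) for $Q\subset R_9$, and use (14) for the remaining cubes. By (13),
$$\bar X_{k+n}\le C2^{-l}\bar X_{k+n}+C\theta4^l\bar X_k+C_\theta N(\bar Y_k+\bar Z_k).$$
Choose $l$ large, then $\theta$ small, and then $N=N_\theta$. We obtain constants $n_1$ and $A_0\ge1$, **independent of $\varepsilon$**, such that
$$\bar X_{k+n_1}\le\tfrac12\bar X_k+A_0(\bar Y_k+\bar Z_k).\tag{16}$$
Here $\bar Z_k$ is formed with $n=n_1$.

**Step 3. Bounding $\bar Y$ by a small multiple of $\bar X$.** We now use new parameters $l$ and $N$, with
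$$\theta=1,\qquad n=l+3N,\qquad\varepsilon=4^{-2N},\qquad j=k+l+N .$$
Write $v=f_R$ and $H=O_j(v;R_7)$. By (15),
$$H\le C_lN(X_R+T_R).\tag{17}$$

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $R_9$ and supported in the interior of $R_7$, such that $|\nabla\chi|\le C2^{k+l}$. Put
$$\phi=\chi\,(v-A_jv),\qquad F=\chi\nabla A_jv .$$
Then $\phi$ is a test function for $R$, and
$$\nabla v=F+U,\qquad U=\nabla\phi-(v-A_jv)\nabla\chi+(1-\chi)\nabla v .$$
From $Y_R=J_R(\nabla v,U)+J_R(\nabla v,F)$ and Young's inequality,
$$Y_R\le J_R(U)+2|J_R(\nabla v,F)| .\tag{18}$$

*The term $J_R(U)$.* We have $J_R(\nabla\phi)\le4^k\int\phi^2$. By (4), the first two terms of $U$ therefore contribute at most $C4^{-N}H$.

The third term vanishes on $R_9$. For $Q\subset R\setminus R_9$ and a test function $\phi_Q$,
$$(1-\chi)\nabla v-\nabla\big((1-\chi)\phi_Q\big)=(1-\chi)(\nabla v-\nabla\phi_Q)+\phi_Q\nabla\chi .$$
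Since $|\nabla\chi|\le C2^{k+n}$, this shows that
$$J_Q\big((1-\chi)\nabla v\big)\le CJ_Q(\nabla v)\le CY_Q+C\mu(Q)|\xi_Q-\xi_R|^2 .$$
Using $J_R\le\sum_QJ_Q$, we get
$$J_R(U)\le C4^{-N}H+C\sum_{Q\subset R\setminus R_9}Y_Q+CZ_R .\tag{19}$$

*The term $J_R(\nabla v,F)$.* Let $F_Q$ be the mean of $F$ on $Q$. The field $F$ vanishes outside $R_7$. By (4), for a.e. $x\in Q\subset R_7$ we have $|F(x)|\le Ch_j(x)$ and $\sup_Q|\nabla F|\le C2^jh_j(x)$. Since $k+n-j=2N$,
$$\int_R|F|^2\le CH,\qquad\sum_Q\int_Q|F-F_Q|^2\le C4^{-2N}H .$$
Let $\tilde L=\sum_QJ_Q-J_R$, which is a nonnegative quadratic form. Then
$$J_R(\nabla v,F)=-\tilde L(\nabla v,F)+\sum_QJ_Q(\nabla v,F-F_Q)+\sum_Q\mu(Q)\,F_Q\cdot(\sigma_Q-M_Q\xi_R).$$
We apply Cauchy–Schwarz to each of the three terms.

- The first is at most $C(HZ_R)^{1/2}$ in absolute value, because $\tilde L(\nabla v)\le Z_R$ and $\tilde L(F)\le\int_R|F|^2$.
- The second is at most $C(4^{-2N}HT_R)^{1/2}$ in absolute value.
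- For the third, (9) and $\sum_QY_Q\le2T_R+2Z_R$ give
$$\sum_Q\mu(Q)|\sigma_Q-M_Q\xi_R|^2\le2\varepsilon\sum_QY_Q+2Z_R\le C(\varepsilon T_R+Z_R).$$

Since $\varepsilon=4^{-2N}$, it follows that
$$|J_R(\nabla v,F)|\le CH^{1/2}\big(4^{-2N}T_R+Z_R\big)^{1/2}\le C4^{-N}(H+T_R)+C4^NZ_R .\tag{20}$$

Combine (17)–(20) with (13), sum over $R$, and take expectations using (14). This gives
$$\bar Y_k\le C2^{-l}\bar Y_{k+n}+C_lN4^{-N}(\bar X_k+\bar Y_k)+C_{l,N}\bar Z_k .$$
Choose $l$ so that $C2^{-l}\le\frac14$. Then choose $N$ so that $C_lN4^{-N}\le1/(8A_0)$. This fixes $n=n_2$ and $\varepsilon$ in terms of $d$ and $K_0$, and
$$\bar Y_k\le\tfrac14\bar Y_{k+n_2}+\tfrac14\bar Y_k+\frac1{8A_0}\bar X_k+C\bar Z_k .\tag{21}$$
Here $\bar Z_k$ is formed with $n=n_2$.

**Step 4. Summation.** Let $\mathbf X$ and $\mathbf Y$ be the sums of $\bar X_k$ and $\bar Y_k$ over $k_0\le k\le k_1$. Both are finite by (12). Sum (21) and (16) over $k$. The errors are controlled by (13), and the boundedly many end terms are controlled by (12). We get
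$$\mathbf Y\le\frac{\mathbf X}{4A_0}+C\mathcal E(f),\qquad\mathbf X\le\tfrac12\mathbf X+A_0\mathbf Y+C\mathcal E(f)+C4^{k_0}\|f\|_\infty^2 .$$
Hence $\mathbf X\le C\mathcal E(f)+C4^{k_0}\|f\|_\infty^2$. Let $k_0\to-\infty$ and $k_1\to\infty$. ∎

*Proof of Theorem 1.* By Lemma 1, it remains to derive (c) from (W). Let $m_Q$ be the mean of $f_Q$ on $Q$, and let $Q_k(x)$ be the cube of $\mathcal D_k$ containing $x$. Set
$$g_\omega(x)=\sup_k|\xi_k(x)|+\Big(\sum_k4^k\big|f_{Q_k(x)}(x)-m_{Q_k(x)}\big|^2\Big)^{1/2}.$$
On the $\mu$-null set of points that lie in a null cube, put $g_\omega=\infty$. Theorem 2 gives $\mathbb E\|g_\omega\|^2\le C\mathcal E(f)$.

Given $x\ne y$, choose $k$ with $2d|x-y|\le2^{-k}<4d|x-y|$. The shift of $\mathcal D_k$ is uniform on $[0,2^{-k}]^d$. So with probability at least $\frac12$, the points $x$ and $y$ lie in the same cube $Q\in\mathcal D_k$. On that event,
$$|f(x)-f(y)|\le|\xi_Q|\,|x-y|+|f_Q(x)-m_Q|+|f_Q(y)-m_Q|\le4d\,|x-y|\,\big(g_\omega(x)+g_\omega(y)\big).$$
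Taking expectations proves (c) with $g=8d\,\mathbb E g_\omega$. ∎

## E Proofs: Consequences

In this appendix, $K$ is the constant in (c), and $C$ may depend on $d$ and $K$. We use the following standard closure property.

*Suppose critics $u_i$ converge to $u$ in $L^2(\mu)$. Then $u$ satisfies the pointwise inequality in (c) outside a null set, with $\|g\|^2\le K^2\liminf\mathcal E(u_i)$.*

To see this, extract a weakly convergent subsequence of the functions $g_i$. Then pass to convex combinations, by Mazur's lemma, and to an a.e. convergent subsequence.

*Proof of Corollary 1.* We use a tangent space in the sense of [15]. Let $\mathcal G$ be the closure of $\{(u,\nabla u):u\in C_c^1(\mathbb R^d)\}$ in $L^2(\mu;\mathbb R\times\mathbb R^d)$. Its orthogonal complement consists of the pairs $(s,w)$ with $\operatorname{div}(w\mu)=s\mu$. Choose a dense sequence $(s_i,w_i)$ in $\mathcal G^\perp$. Let $\Pi(x)$ be the orthogonal projection onto $\operatorname{span}\{w_i(x):i\ge1\}$, and let $\mu_m$ be the restriction of $\mu$ to $\{\operatorname{rank}\Pi=m\}$.

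**Step 1. Absolute continuity.** Theorem 1.3 of [16], applied to the operator $(M,s)\mapsto\operatorname{div}M-s$, gives the following. If $m$ vector measures $w\mu$ have divergences that are measures, then their densities are linearly dependent $\mu$-a.e. on every $\mathcal H^m$-null set. Applying this to each $m$-tuple of the $w_i$ yields $\mu_m\ll\mathcal H^m$.

**Step 2. Graphs.** For $u\in C_c^1(\mathbb R^d)$, the pair $(0,(I-\Pi)\nabla u)$ is orthogonal to $\mathcal G^\perp$. Thus $(u,\Pi\nabla u)\in\mathcal G$. By the closure property, $u$ satisfies the pointwise inequality with $\|g\|\le K\|\Pi\nabla u\|$.

Fix a small $\delta>0$. Every set of positive $\mu_m$-measure contains a compact set $E$ of positive measure on which $\Pi$ is within $\delta$ of the projection onto a fixed $m$-plane $V$. Choose $\chi\in C_c^1(\mathbb R^d)$ with $0\le\chi\le1$, equal to $1$ on $E$, such that $\mu(\operatorname{supp}\chi\setminus E)\le\delta^2\mu(E)$. For $\eta$ in an orthonormal basis of $V^\perp$, consider the real and imaginary parts of
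$$u=h\chi\,e^{i\eta\cdot x/h}.$$
For small $h>0$, they satisfy $\|\Pi\nabla u\|^2\le5\delta^2\mu(E)$.

By Chebyshev's inequality, all these functions are $C\delta$-Lipschitz on a common set $E'\subset E$ with $\mu(E')\ge\mu(E)/2$. For $x,y\in E'$ with $|x-y|\le h$, we have $|u(x)-u(y)|\ge\frac12|\eta\cdot(x-y)|$. Hence
$$\operatorname{dist}(x-y,V)\le C\delta|x-y|\le\tfrac12|x-y|,$$
provided $\delta$ was chosen small enough in terms of $d$ and $K$. So $E'$ is covered by finitely many Lipschitz graphs over $V$. An exhaustion argument completes the proof. ∎

*Proof of Corollary 2.* Let $M^{1,2}(\mathcal X)$ be the space of $L^2$ functions that satisfy the pointwise inequality a.e. with some $g\in L^2$. It is always contained in $W^{1,2}(\mathcal X)$. By [17], a domain is a $W^{1,2}$-extension domain if and only if it satisfies the measure density condition and $W^{1,2}(\mathcal X)=M^{1,2}(\mathcal X)$.

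Critics are dense in $W^{1,2}(\mathcal X)$. So (c) and the closure property give $W^{1,2}(\mathcal X)=M^{1,2}(\mathcal X)$, and $\mathcal X$ is an extension domain.

Conversely, a bounded connected extension domain has a global Poincaré inequality, by Rellich's theorem. Hence a critic minus its mean has an extension $\tilde f$ with
$$\|\nabla\tilde f\|_{L^2(\mathbb R^d)}\le C_{\mathcal X}\|\nabla f\|_{L^2(\mathcal X)} .$$
Then (c) holds with $g$ a multiple of the Hardy–Littlewood maximal function of $|\nabla\tilde f|$, modified on a null set [6]. Theorem 1 finishes the proof. ∎

*Proof of Corollary 3.* The first inequality follows from $\mathcal S_{\mathcal F_j}\le\mathcal S$ and (a).

For the second, let $f$ be a critic with $\mathcal E(f)\le1$. By (c), $O_j(f;\mathbb R^d)\le C$. Then (4) gives $\mathcal E(A_jf)\le C$ and $\|f-A_jf\|\le C2^{-j}$. Since $A_jf\in\mathcal F_j$ and $|d\nu/d\mu-1|\le1$,
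$$\int f\,d(\nu-\mu)\le C\,\mathcal S_{\mathcal F_j}(\nu,\mu)+C2^{-j}.$$
Take the supremum over $f$ and apply (1). ∎
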